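\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Shorter Check: One Reduction for the Hardness\\ of Auditing Fair Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Metric Proportional Justified Representation (mPJR) asks that every large, cohesive group of datapoints have its share of cluster centers nearby. He, Vollen, and Elkind showed that deciding whether a given clustering has this property is coNP-complete. Their proof is the last of three reductions, which lead from \textsc{Clique} to \textsc{Balanced Biclique}, then to approval voting, and finally to clustering. We replace this chain with one short reduction from \textsc{Clique}. The datapoints are the vertices and edges of the graph, and the quota is half the target clique size. A single count then shows that any underrepresented group consists of exactly the vertices and edges of a clique. The same instances give the known hardness results for PJR and for fixed-$\ell$ mPJR+, and they can be placed in Euclidean space.
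\end{abstract}

\section{Introduction}

In centroid clustering, we choose $k$ centers to represent $n$ datapoints. If the datapoints stand for people, it is natural to ask that a group of $\ell\cdot n/k$ similar points be served by $\ell$ of these centers. This requirement is formalized by Proportionally Representative Fairness (PRF) \citep{aziz2024}, or equivalently by mPJR \citep{kellerhals2024}, the metric form of the voting axiom PJR \citep{sanchez2026}.

A clustering that satisfies mPJR can always be found in polynomial time \citep{aziz2024}. Auditing a clustering that was produced in some other way is harder: \citet[Theorem~6]{he2026} prove that this task is coNP-complete. This theorem settles the question with which their paper opens, and it motivates the efficiently verifiable axioms that they go on to develop.

Their argument transfers the hardness from earlier work. A reader who wants to trace it back to a basic NP-complete problem has to follow three reductions:
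\[
\textsc{Clique}\ \longrightarrow\ \textsc{Balanced Biclique}\ \longrightarrow\ \text{PJR violation}\ \longrightarrow\ \text{mPJR violation}.
\]
The first is given by \citet{johnson1987}. The second \citep{azizhuang2016,aziz2018} builds an election with three blocks of voters and three blocks of candidates. Their sizes are tuned so that a violating group must combine auxiliary voters with one side of a biclique. The third \citep{he2026} embeds this election in a shortest-path metric. We know of no shorter route in the literature.

\subsection{Our Contributions}

We prove the theorem in full by a single reduction (Section~\ref{sec:main}). The only external fact that it uses is the NP-hardness of \textsc{Clique}.

The proof rests on a match between two counts. A group that is served by $y$ centers needs $(y+1)\cdot n/k$ members to demand another one. A graph on $y$ vertices has at most $(y+1)\cdot y/2$ vertices and edges in total, with equality only if it is complete. We therefore let both vertices and edges be datapoints, and set $n/k=t/2$, where $t$ is the target clique size. The two counts then meet exactly at a $t$-clique.

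This is not a composition of the three reductions above. Bicliques play no role, and there is no auxiliary block of voters for the violating group to recruit. Apart from the graph and isolated padding points, the instance contains just $t+1$ interchangeable unselected centers.

Next, we note that the same instances cover fixed-$\ell$ mPJR+, for which \citet[Proposition~11]{he2026} use a separate reduction from a restricted form of \textsc{Balanced Biclique}. They also give hardness for approval elections and for Euclidean space (Section~\ref{sec:more}).

\subsection{Related Work}

\paragraph{Verification in social choice.}
The use of \textsc{Balanced Biclique} for justified representation axioms goes back to \citet{aziz2017}, and remains the method in recent work \citep{ai2026}. \citet{elkind2025} reduce directly from \textsc{Clique}, but for temporal voting, where cohesiveness is measured across rounds. On the positive side, PJR+ can be verified in polynomial time \citep{brill2023}, even by minimum cuts \citep{springham2026}. We take from \citet{aziz2017,aziz2018} the standard device of adjusting the quota by padding.

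\paragraph{Verification in clustering.}
Proportional clustering and its auditing problem originate with \citet{chen2019}. The work closest to ours is that of \citet{he2026}. The theorem we prove is theirs, as is the idea that we borrow of encoding approval by distance~$1$ and disapproval by distance~$2$. Their other two theorems concern the relaxation DC-mPJR+. These already have short direct proofs, and we do not revisit them.

\paragraph{Cliques and Hall's condition.}
Recognizing a clique as a set of many edges with few endpoints is a classical idea. It underlies the reduction of \citet{johnson1987}, as well as Stockmeyer's reduction for the smallest circuit of a transversal matroid \citep[see][]{mccormick1983}. Our nearest model is the proof by \citet[Lemma~2]{gaspers2012} that small violators of Hall's condition are hard to find. There, a size bound is part of the input, and the counts are balanced by adding common neighbors. Here, cohesiveness supplies the bound, and the quota balances the counts.

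\section{Preliminaries}

We follow the notation of \citet{he2026}. An instance $(N,M,k)$ in a metric space $(\mathcal U,d)$ consists of a multiset $N\subseteq\mathcal U$ of $n\ge1$ \emph{agents}, a set $M\subseteq\mathcal U$ of $m$ \emph{candidates}, and an integer $k\in[m]=\{1,\dots,m\}$. The distances among these points are part of the input. A \emph{center selection} is a set $X\subseteq M$ of size $k$, and the \emph{quota} is $q:=n/k$.

At radius $r$, agent $i$ \emph{approves} the candidates in $A_r(i):=\{c\in M\mid d(i,c)\le r\}$. For a group $S\subseteq N$ we put $A_r(S):=\bigcup_{i\in S}A_r(i)$.

\begin{definition}[PRF/mPJR]
A \emph{violation} for a center selection $X$ is a triple $(r,\ell,S)$ with $r\ge0$, $\ell\in[k]$, and $S\subseteq N$ such that
\[
\text{\rm(a)}\ \ |S|\ge\ell q,\qquad
\text{\rm(b)}\ \ \Bigl|\bigcap_{i\in S}A_r(i)\Bigr|\ge\ell,\qquad
\text{\rm(c)}\ \ |X\cap A_r(S)|<\ell .
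\]
We say that $X$ satisfies \emph{mPJR} if it has no violation.
\end{definition}

A group that meets condition (b) is called \emph{$\ell$-cohesive} at radius $r$.

\paragraph{The source problem.}
Given a simple graph $G=(V,E)$ and an integer $t$ with $2\le t\le|V|$, \textsc{Clique} asks whether $G$ has $t$ pairwise adjacent vertices. This problem is NP-complete \citep{karp1972}. We regard edges as two-element subsets of $V$.

\section{The Hardness of Auditing Proportionality}

We first prove the theorem (Section~\ref{sec:main}), and then read off further results from its construction (Section~\ref{sec:more}).

\subsection{A Direct Reduction for mPJR}\label{sec:main}

\begin{theorem}[\citealp{he2026}]\label{thm:main}
Given an instance of centroid clustering and a center selection $X$, it is coNP-complete to decide whether $X$ satisfies mPJR.
\end{theorem}

\begin{proof}
Approval sets change only when $r$ reaches an agent--candidate distance, so the radius of a violation can be taken to be such a distance. A violation of this form can be checked in polynomial time. Hence the problem is in coNP.

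For hardness, let $(G,t)$ be an instance of \textsc{Clique}. Let $F:=\{\{v\}\mid v\in V\}\cup E$ be the family of its vertices and edges.
\begin{itemize}
\item \textbf{Agents:} $N$ consists of the members of $F$, padded with dummies to size $n=t|F|$.
\item \textbf{Candidates:} $X$ consists of the vertices in $V$, padded with dummies to size $k=2|F|$. We let $M=X\cup Z$, where $Z$ is a set of $t+1$ further candidates.
\item \textbf{Distances:} All agents and candidates are distinct points. Each agent $f\in F$ is at distance~$1$ from the candidates in $f\cup Z$. Every other pair of distinct points is at distance~$2$.
\end{itemize}
This is a metric, since all nonzero distances are $1$ or $2$. The construction takes polynomial time, and $q=t/2\ge1$. We show that $G$ has a $t$-clique if and only if $X$ has a violation.

\medskip\noindent$(\Rightarrow)$
Let $K$ be a $t$-clique, and let $S=\{f\in F\mid f\subseteq K\}$. Then $|S|=(t+1)t/2=(t+1)q$. At radius~$1$, every member of $S$ approves all of $Z$, while $X\cap A_1(S)=K$. As $t+1\le2|V|\le k$, the triple $(1,t+1,S)$ is a violation.

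\medskip\noindent$(\Leftarrow)$
Let $(r,\ell,S)$ be a violation. By (c) we have $r<2$. By (b) we then have $r\ge1$, and $S$ contains no dummy. Thus each $f\in S$ approves exactly $f\cup Z$. Let $Y:=\bigcup_{f\in S}f=X\cap A_r(S)$ and $y:=|Y|$. Conditions (c) and (a) give $y<\ell\le|S|$.

A vertex $v$ lies in at most $y$ members of $S$, since each of them has the form $\{v,u\}$ with $u\in Y$ (possibly $u=v$). So no vertex is approved by all of $S$, and (b) gives $\ell\le|Z|=t+1$. Hence $y+1\le\ell$ and $y\le t$. As $Y$ has $(y+1)y/2$ subsets of size one or two,
\[
\frac{\ell t}{2}\ \le\ |S|\ \le\ \frac{(y+1)y}{2}\ \le\ \frac{\ell y}{2}\ \le\ \frac{\ell t}{2}.
\]
Equality holds throughout. By the last equality, $y=t$. By the second, every two-element subset of $Y$ belongs to $S$, and is therefore an edge. Thus $Y$ is a $t$-clique.
\end{proof}

\subsection{Further Consequences of the Construction}\label{sec:more}

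The results in this subsection are not needed for Theorem~\ref{thm:main}. Each of them reuses the instance built in its proof.

We begin with the axiom mPJR+ of \citet{he2026}, at a level $\ell\in[k]$ given in the input. A center selection $X$ violates \emph{fixed-$\ell$ mPJR+} if there are a candidate $c\in M\setminus X$ and a group $S\subseteq N$ such that (a) and (c) hold at radius $r=\max_{i\in S}d(i,c)$.

\begin{corollary}[\citealp{he2026}]
Verifying fixed-$\ell$ mPJR+ is coNP-complete.
\end{corollary}

\begin{proof}
The pair $(c,S)$ is a certificate of violation. For hardness, set $\ell=t+1$. The group obtained from a $t$-clique violates the axiom together with any $c\in Z$. Conversely, let $(c,S)$ violate the axiom. Condition (c) excludes $r=2$, so $r=1$ and $S\subseteq F$. All members of $S$ then approve all of $Z$. Hence $(1,t+1,S)$ is an mPJR violation, and $G$ has a $t$-clique.
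\end{proof}

In approval voting, each voter $i$ submits a ballot $\mathcal A_i\subseteq M$. A committee $X$ of size $k$ satisfies \emph{PJR} if no pair $(\ell,S)$ meets (a)--(c) with $\mathcal A_i$ in place of $A_r(i)$. We recover the theorem of \citet{aziz2018} on a restricted class of elections.

\begin{corollary}\label{cor:pjr}
Verifying PJR is coNP-complete, even if every voter approves at most two committee members. It is also co-W[1]-hard when parameterized by the sum of $m-k$ and the maximum ballot size.
\end{corollary}

\begin{proof}
The pair $(\ell,S)$ is a certificate of violation. For hardness, take $\mathcal A_i=A_1(i)$. PJR violations are then the mPJR violations at radius~$1$, and these exist if and only if $G$ has a $t$-clique. Each ballot contains at most two members of $X$ and at most $t+3$ candidates in total, and $m-k=t+1$. The second claim follows because \textsc{Clique} is W[1]-hard with respect to $t$ \citep{downey1995}.
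\end{proof}

\citet{azizhuang2016} asked whether testing PJR is fixed-parameter tractable in the maximum ballot size. By Corollary~\ref{cor:pjr}, it is not, unless $\mathrm{FPT}=\mathrm{W}[1]$.

Finally, the construction can be realized with ordinary Euclidean distances.

\begin{corollary}\label{cor:euclid}
Verifying mPJR is coNP-complete for Euclidean instances with coordinates in $\{-1,0,1\}$, where the dimension is part of the input.
\end{corollary}

\begin{proof}
Membership in coNP follows as before, by comparing squared distances. For hardness, place candidate $c$ at the unit vector $e_c\in\mathbb R^M$. Place agent $i$ at the vector $p_i$ that equals $1$ on $A_1(i)$ and $-1$ elsewhere. Then $\|p_i-e_c\|^2$ is $m-1$ if $c\in A_1(i)$, and $m+3$ otherwise. As the radius grows, the approval sets pass through the same three profiles as in the original metric, so the answer is unchanged.
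\end{proof}

\section{Discussion}

\paragraph{Where the difficulty lies.}
The reduction shows why mPJR is harder to audit than the stronger axiom mPJR+. On our instances, a violation of mPJR+ at an unrestricted level amounts to a sufficiently dense subgraph of any size, and such a subgraph can be found by a minimum cut \citep[cf.][]{springham2026}. Cohesiveness limits the subgraph to $t$ vertices. Within this limit, only a clique is dense enough.

\paragraph{Limitations and future directions.}
In our instances, $k$ grows with the size of the graph. They therefore do not give co-W[1]-hardness with respect to $k$, which \citet[Remark~6]{he2026} observe separately from the parameterized hardness of \textsc{Balanced Biclique}. Also, Corollary~\ref{cor:euclid} uses unbounded dimension. It would be interesting to determine the complexity of verifying mPJR in the Euclidean plane.

\end{document}
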